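# Target Defense with a Short-Range Sensor: The Capture Exponent for Fast and Slow Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-speed defender guards a circular target against sequentially arriving intruders of speed $\nu<1$. Each intruder flies radially until it senses the defender and is free afterwards. With exact tracking and a wide sensing annulus, Pourghorban et al. obtain a capture fraction of at least one half. We study the game in which the tracker has a positive worst-case error and the defender locates an intruder exactly only within its own sensing radius $\rho_D$. We assume a wide annulus and a defender that keeps away from the arrival circle. For every $\nu$ outside a countable set, the optimal capture fraction is $\rho_D^{\,b(\nu)+o(1)}$ as $\rho_D\to0$, where $b$ depends on the speed ratio alone. For every $\nu$, we determine the exponent up to an absolute additive constant: it is $\frac{1+\nu}{1-\nu}+O(1)$. As $\nu\to0$, it is $1+\Theta(\nu^{2/3})$. Both estimates come from explicit randomized strategies for the two players.

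## I. Introduction

Guarding a target is one of the original problems of differential game theory [2]. Recent versions ask how the outcome depends on what the agents can sense. Shishika, Maity and Dorothy [3] considered an intruder with a finite sensing radius. Pourghorban, Dorothy, Shishika, Von Moll and Maity [1] let such intruders arrive one after another and derived a capture fraction of the form $1/(2-p^*)\ge 1/2$. Later papers treat periodic arrivals [4], conical environments [5] and Dubins dynamics [6]. In [1], the defender is told the exact position of the intruder, and a defender with its own sensor is left for future work.

A defender that depends on its own sensor must search. In classical search theory, the chance of finding an opponent that cannot see the searcher is proportional to the detection radius. This is Koopman's sweep-width principle [7], and it persists in Gal's solution of the princess and monster game [8]. Work on informed or evasive opponents includes guaranteed sweeps above a critical speed [9], randomized pursuit on graphs [10], evasion from random walkers [11], and almost sure capture in the plane [12]. Pursuit under bounded adversarial measurement error was studied by Rote [13]. We know of no published determination of the law that replaces the sweep-width principle when a slower opponent watches the searcher.

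In this paper, we find that law for the game of [1] with an imprecise tracker. Write

$$\kappa=\kappa(\nu)=\frac{1+\nu}{1-\nu}.$$

Under the rules and assumptions of Section II, the contributions are as follows.

(i) There is a nondecreasing function $b$ such that the capture fraction is $\rho_D^{\,b(\nu)+o(1)}$ at every continuity point of $b$. It does not depend on the size of the target, the width of the annulus, the intruders' sensing radius or the tracker error.

(ii) For absolute constants $c,C>0$ and all $\nu\in(0,1)$,

$$\max\{\kappa,\;1+c\nu^{2/3}\}\le b(\nu)\le\kappa+C\nu^{2/3}.$$

These bounds hold for the exponents of the game at every speed, including any discontinuity of $b$.

(iii) For fast intruders, reflecting the defender's velocity in the line of sight is optimal up to an additive constant in the exponent. The matching defender lets its heading diffuse at a rate set by a random guess of the range.

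(iv) For slow intruders, reflection is not optimal, and it is better to extrapolate the defender's track and step aside. The matching defender makes random turns of order $\nu^{1/3}$ over many length scales.

Section II formulates the game and defines $b$. Sections III and IV give the strategies of the intruder and the defender. Section V proves the main theorems, and Section VI concludes.

*Notation:* Vectors are bold, and $\hat{\mathbf u}(\psi)=[\cos\psi,\ \sin\psi]^\intercal$. Positive constants $c,C$ are absolute. Positive constants $c_*,C_*$ may depend on fixed parameters, but never on $\rho_D$ or $\varepsilon$. All may change from line to line.

## II. Problem Formulation

The target is the disc of radius $r_T$ about the origin. Intruders appear at independent uniform points of the circle of radius $R=r_T+\rho_T$. Each appears when its predecessor has reached the target or has been captured, and these events are announced to the defender. The positions satisfy $\|\dot{\mathbf x}_D\|\le1$ and $\|\dot{\mathbf x}_A\|\le\nu$, where $0<\nu<1$. Put

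$$\mathbf z=\mathbf x_A-\mathbf x_D,\qquad r=\|\mathbf z\|.$$

Capture means $r=0$. An intruder observes the defender when $r\le\rho_A$, where $\rho_A>0$. As in [1], it flies radially inward at full speed until this first happens.

The defender observes the intruder when $r\le\rho_D$. A tracker also reports, at all times, a point within distance $\rho_E\in(0,\infty]$ of the intruder. The error is worst-case, so we let the intruders' side choose it. The case $\rho_E=\infty$ is a defender with no tracker, while [1] has $\rho_E=0$.

Strategies are measurable, randomized and nonanticipating, and guarantees refer to every play consistent with a strategy. Let $N_{\rm c}$ be the number of the first $N$ intruders that do not breach. Thus an intruder that stalls forever is scored as captured, together with its successors. The lower and upper capture fractions are

$$J_-=\sup_D\inf_A\liminf_{N\to\infty}\frac{\mathbb E N_{\rm c}}N,\qquad J_+=\inf_A\sup_D\limsup_{N\to\infty}\frac{\mathbb E N_{\rm c}}N .$$

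### A. Parametric Assumptions

We assume

$$\rho_A\le r_T,\qquad \Big(1+\frac{2\nu}{1-\nu^2}\Big)\rho_A<\rho_T,\qquad \|\mathbf x_D(t)\|\le R-\rho_A\ \text{ for all }t. \tag{1}$$

The second condition is the strict form of an assumption in [1]. The third prevents the defender from waiting where an intruder could appear right beside it. All parameters other than $\rho_D$ are fixed, and $\rho_D\to0$.

### B. Apollonius Circle and Parallel Pursuit

We need the following classical fact [2], [14].

**Lemma 1.** Let a point start at $\mathbf x_0$ and move with a piecewise constant velocity of norm at most $\nu$. A defender that starts at $\mathbf y_0$ and knows the current velocity can catch it within time $\|\mathbf x_0-\mathbf y_0\|/(1-\nu)$. Meanwhile the point stays in the disc $\mathcal A=\{\mathbf p:\|\mathbf p-\mathbf x_0\|\le\nu\|\mathbf p-\mathbf y_0\|\}$, and the defender stays in the convex hull of $\mathcal A$ and $\mathbf y_0$. △

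*Proof.* The defender matches the velocity component perpendicular to $\mathbf x_0-\mathbf y_0$ and closes with its remaining speed. The separation is then $\lambda(t)(\mathbf x_0-\mathbf y_0)$, and its length decreases at rate at least $1-\nu$. The current velocities, applied from the initial positions, would produce a meeting at some $\mathbf p(t)\in\mathcal A$. The two positions are $\lambda\mathbf x_0+\int_0^t|\dot\lambda|\mathbf p$ and $\lambda\mathbf y_0+\int_0^t|\dot\lambda|\mathbf p$, which are convex combinations of the required kind. ∎

### C. Search Phase and Capture Exponent

We model a close encounter by a game with no target, called the *search phase*. The defender starts at the origin and receives no information. A *plan* is a random defender path. A *$\nu$-evader* is a nonanticipating response to that path, of speed at most $\nu$, whose randomness is independent of the plan.

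Start with $r=1$ and let $\varepsilon<1$. Consider the $\nu$-evaders for which, against every fixed path, $r$ leaves $(\varepsilon,2)$ almost surely. Straight flight in a uniformly random direction is one example. Over this class define

$$U_\nu(\varepsilon)=\inf_{\text{evaders}}\ \sup_{\text{paths}}\ P(r\text{ reaches }\varepsilon\text{ before }2).$$

**Lemma 2.** The limit $b(\nu)=\lim_{\varepsilon\to0}\log U_\nu(\varepsilon)/\log\varepsilon$ exists in $[0,\infty]$ and is nondecreasing in $\nu$. △

*Proof.* Let $\beta>0$ be smaller than the upper limit. Choose $\varepsilon_0$ and an evader whose risk at level $\varepsilon_0$ is $p<(1-2^{-\beta})\varepsilon_0^\beta$. Apply this evader repeatedly, rotated and rescaled to the current separation.

Let $r_k$ be the range after $k$ applications. The conditional mean of $(r_{k+1}/r_k)^{-\beta}$ is at most $2^{-\beta}+p\varepsilon_0^{-\beta}<1$. Hence $r_k^{-\beta}$ is a supermartingale and $r_k\to\infty$ almost surely. The range can reach $\varepsilon$ only if some $r_k\le\varepsilon/\varepsilon_0$. The maximal inequality gives $U_\nu(\varepsilon)\le(\varepsilon/\varepsilon_0)^\beta$, so the lower limit is at least $\beta$. Monotonicity is immediate. ∎

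We call $b$ the *capture exponent* and write $b(\nu+)$ for its right limit.

**Definition 1.** An exponent $\beta$ is *attainable at speed $\nu$* if there are $T,c_*>0$ with the following property. For every small $\varepsilon$, some plan achieves $\min_{t\le T}r(t)\le\varepsilon$ with probability at least $c_*\varepsilon^\beta$ against every $\nu$-evader starting in the unit disc. △

## III. Search Phase: Intruder Strategies

### A. From Survival to Escape

A little extra speed turns survival for a bounded time into escape.

**Lemma 3.** Let $\eta>0$ and $\nu+\eta<1$. Suppose a $\nu$-evader starting at $r=1$ satisfies $P(\min_{t\le2/\eta}r\le\varepsilon)\le p$ against every path. Then $U_{\nu+\eta}(\varepsilon)\le p$. △

*Proof.* Put $\lambda(t)=e^{\eta t/2}$ and $t'(t)=\int_0^t\lambda^{-1}<2/\eta$. Simulate the given evader on the clock $t'$ against the virtual defender $\int_0^t\lambda^{-1}\dot{\mathbf x}_D$, whose speed on that clock is at most one. Let $\mathbf z'$ be the simulated separation, and move so that $\mathbf z(t)=\lambda(t)\mathbf z'(t'(t))$. This requires the simulated velocity plus $\eta\mathbf z/2$, so the speed is at most $\nu+\eta$ while $r\le2$.

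With probability at least $1-p$ we have $r>\lambda\varepsilon$ throughout. Then $r$ exits at $2$ before $\lambda\varepsilon=2$. If no exit has occurred by that time, switch to straight flight in a random direction. ∎

### B. The Flux into the Defender's Sensing Disc

Both strategies below start at $r=1$. For time $1/4$ they use a constant velocity drawn uniformly from the disc of radius $\nu$. At that point $\mathbf z$ has a bounded density supported in $1/2\le r\le3/2$.

Afterwards they use a velocity field $\mathbf v(t,\mathbf z)$ determined causally by the defender's path. The field is measurable in $t$ and smooth in $\mathbf z\ne0$, with derivatives locally bounded uniformly in $t$. Let $\tau$ be the first time that $r=\varepsilon$, where $\varepsilon\le1/4$.

**Lemma 4.** Fix the defender's path and $a\ge0$. Suppose

$$\Gamma:=r^{-a}\operatorname{div}\big(r^a(\mathbf v-\dot{\mathbf x}_D)\big)\ge0 .$$

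Then, for every Borel set $A$ of times,

$$\mathbb E\Big[\exp\Big(\int_{1/4}^{\tau}\Gamma\,dt\Big);\ \tau\in A\Big]\le C_*\varepsilon^{1+a}|A|,$$

where $C_*$ does not depend on the path. △

*Proof.* Let $f$ be the density of the trajectories that have not yet reached $\varepsilon$. By Liouville's formula, $fr^{-a}\exp\int\Gamma$ is constant along each trajectory, and hence is at most $C_*$. A trajectory with $\tau\in(t,t+h]$ lies in the ring $\varepsilon<r\le\varepsilon+2h$ at time $t$. Integrating $r^a$ over this ring bounds the expectation for that interval by $C_*\varepsilon^{1+a}h(1+o(1))$ as $h\to0$. Subdivision gives the claim for intervals, and therefore for Borel sets. ∎

### C. Reflection

Let $\mathbf e_r,\mathbf e_\phi$ be the polar frame at $\mathbf z$, and write $\dot{\mathbf x}_D=u_r\mathbf e_r+u_\phi\mathbf e_\phi$.

**Proposition 1.** For every $\nu\in(0,1)$, $b(\nu)\ge\kappa(\nu)$. △

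*Proof.* Use the field

$$\mathbf v=\nu(u_r\mathbf e_r-u_\phi\mathbf e_\phi).$$

The relative velocity is $-(1-\nu)u_r\mathbf e_r-(1+\nu)u_\phi\mathbf e_\phi$. Since $\partial_\phi u_\phi=-u_r$,

$$\Gamma=\big[(1+\nu)-(1-\nu)(1+a)\big]\frac{u_r}{r}.$$

This vanishes for $1+a=\kappa$, whatever the defender does. Lemma 4 gives $P(\tau\le T)\le C_*T\varepsilon^\kappa$ for every $T$. By Lemma 3, $b(\nu')\ge\kappa(\nu)$ whenever $\nu'>\nu$. The claim follows from the continuity of $\kappa$. ∎

### D. Sidestepping

Reflection uses no memory. A slow intruder can do better because a path of bounded speed is nearly affine at most times and scales. We use the following theorem of Dorronsoro [15] and Jones [16].

*Let $\mathbf y:\mathbb R\to\mathbb R^2$ be 1-Lipschitz. For a dyadic interval $I$, let $e(I)=|I|^{-1}\inf_{\mathbf a}\sup_{3I}\|\mathbf y-\mathbf a\|$, where $\mathbf a$ ranges over affine maps and $3I$ is the concentric triple of $I$. Then every dyadic interval $I_0$ satisfies*

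$$\sum_{I\subseteq I_0}e(I)^2|I|\le C|I_0|. \tag{2}$$

**Proposition 2.** For every $\nu\in(0,1)$, $b(\nu)\ge1+c\nu^{2/3}$. △

*Proof.* Put $\theta=\nu^{1/3}$. Write $\mathbf y=\mathbf x_D$, extended as a constant to negative times.

*The field.* For $j\in\mathbb Z$ put $R_j=2^{-j}$. Let $\lambda_j(t)$ be the smallest $\lambda>0$ with $\|\mathbf y(t)-\mathbf y(t-\lambda)\|=R_j$. Let $\psi_j(t)$ be the direction of this displacement, and put $\alpha_j=24\theta\lambda_j/R_j$.

Take a smooth partition of unity $\chi_j(r)$ with $\chi_j$ supported in $[R_j/2,2R_j]$. Define

$$\mathbf v=\frac\nu2\mathbf e_r+\frac\nu2\sum_j\chi_j(r)\Phi_{\alpha_j}(\phi-\psi_j)\,\mathbf e_\phi,\qquad \Phi_\alpha(x)=\frac{\sin x}{\sqrt{\alpha^2+4\sin^2(x/2)}} .$$

A term is omitted if $\lambda_j$ does not exist or $\alpha_j>1$. We have $|\Phi_\alpha|\le1$ and

$$\Phi_\alpha'(x)\ge-\frac12+\frac{\alpha^2\cos^2(x/2)}{(\alpha^2+4\sin^2(x/2))^{3/2}} .$$

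The last fraction is at least $1/(4\alpha)$ when $|x|\le\alpha\le1$. Taking $a=0$ in Lemma 4, we obtain two bounds:

- Everywhere, $\Gamma\ge\nu/(4r)$.
- If $|\phi-\psi_j|\le\alpha_j\le\alpha\le1$ for every $j$ with $\chi_j(r)>0$, then $\Gamma\ge\nu/(8r\alpha)$.

*The gain from one scale.* Call $I$ *flat* if $e(I)<\theta/32$. Consider a trajectory with $\tau=t$, so that $t\ge3/8$. Let $I\ni t$ be flat with $16\varepsilon/\theta\le|I|\le1$, and let $u\in[|I|/16,|I|/8]$. There is a vector $\mathbf m$, of norm $m$, such that

$$\|\mathbf y(t_1)-\mathbf y(t_2)-(t_1-t_2)\mathbf m\|\le\theta u\qquad\text{for }t_1,t_2\in[t-4u,t]. \tag{3}$$

Since $\varepsilon\le\theta u$ and $\nu\le\theta$, it follows that $\|\mathbf z(t-u)-u\mathbf m\|\le3\theta u$. We claim that, at time $t-u$,

$$\Gamma\ge\frac{\theta^2}{408\,u}. \tag{4}$$

If $m\le48\theta$, then $r\le51\theta u$, and the first bound gives (4).

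If $m>48\theta$, then $|r-mu|\le mu/16$, and the bearing $\phi$ is within $6\theta/m$ of the direction of $\mathbf m$. Let $\chi_j(r)>0$, so that $mu/3\le R_j\le17mu/8$. By (3), $\lambda_j(t-u)$ exists and is at most $3u$. Also by (3), $m\lambda_j/R_j\in[1/2,2]$, and $\psi_j$ is within $6\theta/m$ of the direction of $\mathbf m$. Thus

$$|\phi-\psi_j|\le12\theta/m\le\alpha_j\le48\theta/m<1,$$

and the second bound gives (4).

Integrating (4) over $u$, each such flat interval contributes at least $c\theta^2$ to $\int\Gamma$. Different intervals use nonoverlapping ranges of $u$.

*Most scales are flat.* We use the John–Nirenberg stopping argument. By (2), the nonflat subintervals of $I_0$ have total length at most $C\theta^{-2}|I_0|$. Put $L=\lceil2C\theta^{-2}\rceil$. The points lying in at least $L$ of them form a disjoint union of dyadic intervals, namely the $L$-th nonflat interval in each descending chain. This union has measure at most $|I_0|/2$. Repeating the argument in the halves of those intervals shows that the points lying in at least $kL$ nonflat intervals have measure at most $2^{-k}|I_0|$.

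There are $n=\log_2(1/\varepsilon)-O_\nu(1)$ usable lengths $|I|$. Outside a set of measure $2\cdot2^{-n/(2L)}$ in each unit dyadic interval, every time lies in at least $n/2$ usable flat intervals. Lemma 4 therefore gives

$$P(\tau\le T)\le C_*(T+1)\,\varepsilon\big(e^{-c\theta^2n}+2^{-n/(2L)}\big)\le C_*(T+1)\,\varepsilon^{1+c\theta^2}.$$

Conclude with Lemma 3, as in Proposition 1. ∎

## IV. Search Phase: Defender Strategies

Put $\delta=1-\nu$. If the evader starts in the unit disc, a straight run of duration $2/\delta$ ensures

$$1\le r\le5/\delta. \tag{5}$$

### A. Attaining the Capture Exponent

**Proposition 3.** Every $\beta>b(\nu+)$ is attainable at speed $\nu$. △

*Proof.* Choose $\eta>0$ with $\nu+2\eta<1$ and $b(\nu+2\eta)<\beta$. Put $T=2/\eta$.

Consider a finite game on $[0,T]$ with time step $\varepsilon$ and initial separation $\hat{\mathbf u}(0)$. At each step the players choose velocities from finite $(\varepsilon/T)$-dense subsets of the discs of radii $1$ and $\nu+\eta$. The evader sees all earlier moves and the defender sees none. The defender wins if $r\le4\varepsilon$ at some time. By the minimax theorem, this game has a value $p$ in mixed strategies.

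Any admissible path has a causal discrete copy within distance $3\varepsilon$: rest for one step, and then always use the rounded mean velocity of the previous step.

Play the evader's optimal strategy against the copy of an arbitrary defender path. This gives $P(\min_{t\le T}r\le\varepsilon)\le p$. By Lemma 3, $p\ge U_{\nu+2\eta}(\varepsilon)\ge\varepsilon^\beta$ for small $\varepsilon$. Copying the evader instead shows that the defender's optimal plan comes within $7\varepsilon$ of any $(\nu+\eta)$-evader starting at $\hat{\mathbf u}(0)$ with probability at least $p$.

It remains to allow an unknown start. The defender first arranges (5). It then draws $\mathbf z^*$ uniformly from that annulus and runs the plan, rotated and rescaled to initial separation $\mathbf z^*$. With probability at least $c_*$, the error $\mathbf d=\mathbf z^*-\mathbf z$ has norm at most $\eta/4$. On that event, with time measured from the draw, $\mathbf x_A(t)+(1-4t)_+\mathbf d$ is a $(\nu+\eta)$-evader with the correct start. It coincides with the real evader after time $1/4$, and for small $\varepsilon$ the plan cannot succeed earlier. Thus the real range reaches $35\varepsilon/\delta$ with probability at least $c_*\varepsilon^\beta$ within a bounded time. ∎

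### B. Fast Intruders

**Proposition 4.** There are absolute constants $B$ and $\nu_1<1$ such that $\kappa+B$ is attainable at every speed $\nu\in[\nu_1,1)$. △

*Proof.* *The plan.* First arrange (5). The defender then flies with velocity $\hat{\mathbf u}(\psi)$ and maintains a guess $s$ of the range, starting from $s=1$ and $\psi=0$. On an auxiliary clock $\tau$, defined by $dt=s\,d\tau/\delta$:

- $\log s$ has drift $-1$;
- $\psi$ diffuses with generator $\partial_\psi^2$;
- at rate one, $(\log s,\psi)$ jumps by $\kappa^{-1/2}(\xi_1,\xi_2)$, where the $\xi_i$ are independent with density $e^{-|\xi|}/2$.

If this uses only a finite amount of real time, the defender rests afterwards.

Put $q=s/r$ and $\phi=\arg\mathbf z-\psi\in[-\pi,\pi]$, and define

$$V=(q-1-\log q)+q(1-\cos\phi)\ge0,\qquad h=s^{-B}r^{-\kappa}e^{-\kappa V}.$$

We show that $e^{-\tau}h$ is a local submartingale against every evader.

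*Continuous part.* Let $p=2(1-q)$ and $k=p+q\cos\phi$. Then

$$\nabla_{\mathbf z}\log h=-\frac{\kappa}{r}\,(k\,\mathbf e_r+q\sin\phi\,\mathbf e_\phi).$$

Per unit of $\tau$, the motion of the two agents contributes to the drift of $h$, divided by $h$, at least

$$\frac{\kappa q}\delta\Big[k\cos\phi-q\sin^2\phi-\nu\sqrt{k^2+q^2\sin^2\phi}\Big]. \tag{6}$$

The heading diffusion contributes $\kappa^2q^2\sin^2\phi-\kappa q\cos\phi$. The drift of $s$ contributes $B+\kappa(1-k)$.

Since $k^2+q^2\sin^2\phi=(q+p\cos\phi)^2+p^2\sin^2\phi$, the square root equals $q+p\cos\phi+\Delta$ for some $\Delta\ge0$. Using $\delta\kappa=1+\nu$, expression (6) becomes

$$\kappa qk\cos\phi-\kappa^2q^2\sin^2\phi-(\nu/\delta)\kappa q\Delta .$$

The terms $\kappa^2q^2\sin^2\phi$ cancel, and the three contributions sum to

$$B+\kappa(q\cos\phi-1)(k-1)-(\nu/\delta)\kappa q\Delta. \tag{7}$$

Here

$$(q\cos\phi-1)(k-1)=q^2(1-\cos\phi)^2-(q-1)^2\ge-C(V+V^2).$$

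We also have $q\Delta\le CV^2$. Indeed, if $V$ is below a small absolute constant, then $q+p\cos\phi\ge1/2$, so

$$q\Delta\le qp^2\sin^2\phi\le8(q-1)^2\,q(1-\cos\phi)\le CV^2 .$$

Otherwise $q\Delta\le C(1+q)^2\le CV^2$. As $\nu/\delta\le\kappa$, expression (7) is at least $B-C(1+\kappa V)^2$.

*Jumps.* Assume $B\le\sqrt\kappa$, and put $\ell=|\log q|+|\phi|$. With probability at least $e^{-2-\sqrt\kappa\ell}$, a jump lands where both $|\log q|$ and $|\phi|$ are at most $\kappa^{-1/2}$. There $\kappa V\le C$, and the jump multiplies $s^{-B}$ by at least $e^{-1-\sqrt\kappa\ell}$. The jumps therefore contribute at least

$$c\exp(\kappa V-2\sqrt\kappa\,\ell)-1 .$$

Since $\ell\le C(\sqrt V+V)$, we have $2\sqrt\kappa\,\ell\le\kappa V/2+C$ once $\kappa$ exceeds an absolute constant. The total drift of $h$, divided by $h$, is then at least

$$B-1-C(1+\kappa V)^2+c\,e^{\kappa V/2}.$$

The constants here do not depend on $B$. Choose an absolute $B$ that makes this expression at least one for all $\kappa V\ge0$. Then choose $\nu_1$ so that the conditions on $\kappa$ hold. This proves the submartingale claim.

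*Stopping.* Put $\beta=\kappa+B$. From $e^{-\kappa V}\le q^\kappa e^{\kappa-\kappa q}$ and $B\le\kappa$ we get

$$h\le C_*\min\{r^{-\beta},s^{-\beta}\}.$$

By (5), the initial value of $h$ is at least some $h_0>0$ depending only on $\nu$. Choose $S>1$ with $C_*S^{-\beta}\le h_0/2$. Stop when $r\le\varepsilon$ or $s\ge Se^{-\tau/\beta}$. The real time spent before stopping is at most $S\beta/\delta$.

The stopped process $e^{-\tau}h$ is bounded by $C_*\varepsilon^{-\beta}$. It is at most $h_0/2$ at a stop of the second kind, and it tends to zero if there is no stop. Hence

$$h_0\le C_*\varepsilon^{-\beta}\,P(\text{stop with }r\le\varepsilon)+h_0/2,$$

which proves attainability. ∎

### C. Slow Intruders

We first show that the sweep-width principle survives, up to an absolute factor, over about $\nu^{-2/3}$ dyadic scales.

**Lemma 5.** There is an absolute $T_0\ge1$ with the following property. For every sufficiently small $\nu$, there are $0<d\le\exp(-c\nu^{-2/3})$ and a closed plan of duration $T_0$ that comes within $d$ of every $\nu$-evader starting in the unit disc with probability at least $cd$. △

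*Proof.* The defender goes to $(-12,0)$, follows a random graph to $(12,0)$, and returns. The slope of the graph will be bounded by an absolute constant. The loop can therefore be flown at a small absolute horizontal speed, in an absolute time $T_0$.

On the graph, use the abscissa $t$ as time. The evader $(X(t),Y(t))$ then has speed at most $\mu=C\nu$. For small $\nu$ it stays in the disc of radius $2$.

*The graph.* Put

$$\theta=\mu^{1/3},\quad n=\lceil\theta^{-2}\rceil,\quad a_j=\max\{\theta,2^{-j}\},\quad\sigma_j=a_j2^{-j}.$$

Then $\sigma_0=1$, $\varrho_j:=\sigma_{j+1}/\sigma_j\le1/2$, and $\sum_{j<n}a_j^2\le C$.

Fix a smooth $\omega$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\omega(x-k)^2=1$. With independent standard Gaussians $\xi_{jk}$, set

$$g_j(x)=\sqrt{\sigma_j^2-\sigma_{j+1}^2}\,\sum_k\xi_{jk}\,\omega(2^jx-k),\qquad F_j=\sum_{i<j}g_i ,$$

using only terms supported in $[-9,9]$.

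Let $K$ be an absolute constant, chosen below. In order of increasing $j<n$, retain the term $(j,k)$ if $a_j|\xi_{jk}|\le K$ and the sum $\tilde F_j$ of the retained terms of lower levels has slope at most $K$ in absolute value on its support. The defender follows $\tilde F_n$. Considering the last level retained at a given point shows that $|\tilde F_n'|\le CK$.

Supports at level $i$ have length at most $2\cdot2^{-i}$. So the graph up to abscissa $t$ depends on $\xi_{jk}$ only if $(k-1)2^{-j}\le t+\sum_{i>j}2\cdot2^{-i}$. We may therefore draw $\xi_{jk}$ at time $(k-3)2^{-j}$ and reveal it to the evader then.

*The encounter, scale by scale.* The function $X(t)-t$ decreases at rate at least $1/2$. Let $t_j$ be the time at which it equals $10\cdot2^{-j}$, and let $t_*$ be the time at which it vanishes. Write $(X_j,Y_j)$ for the evader's position at $t_j$. Between $t_j$ and $t_*$ the evader moves at most $20\mu2^{-j}\le2^{-j-1}$.

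Let $W_j=[X_j-5\cdot2^{-j},X_j+5\cdot2^{-j}]$. Then $W_{j+1}\subset W_j$, and every level-$j$ support that meets $W_{j+1}$ lies in $W_j$. Let $\Xi_j$ be the vector of the at most 13 level-$j$ coefficients whose supports meet $W_j$. All of these are drawn after $t_j$. Thus $\Xi_j$ is standard Gaussian given $\mathcal G_j$, the history up to $t_j$ together with $\Xi_0,\dots,\Xi_{j-1}$.

*Change of measure.* Define

$$Z_j=\frac{Y_j-F_j(X_j)}{\sigma_j},\qquad Z_j^+=\frac{Y_j-F_{j+1}(X_j)}{\sigma_{j+1}},\qquad \mathcal L=\prod_{j<n}\varrho_j^{-1}e^{(Z_j^2-(Z_j^+)^2)/2}.$$

Given $\mathcal G_j$, the variable $g_j(X_j)$ is centered Gaussian with variance $\sigma_j^2-\sigma_{j+1}^2$. By Gaussian convolution, the $j$-th factor of $\mathcal L$ has conditional mean one. So $dQ=\mathcal L\,dP$ is a probability measure.

Under $Q$, given $\mathcal G_j$, the variable $Z_j^+$ is Gaussian with mean $\varrho_jZ_j$ and variance $1-\varrho_j^2$. The components of $\Xi_j$ orthogonal to $(\omega(2^jX_j-k))_k$ remain standard Gaussian. Since $\sum_k\omega(x-k)\omega'(x-k)=0$, the slopes $g_j'(X_j)$ are $Q$-martingale differences with variances at most $Ca_j^2$.

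*Moment bounds.* Write $\|\cdot\|_2$ for the norm in $L^2(Q)$, and put

$$z=\max_{j\le n}\|Z_j\|_2,\qquad H^2=\sum_{j<n}a_j^2|\Xi_j|^2,\qquad S=\max_{j\le n}\sup_{W_j}|F_j'| .$$

The conditional laws above give $\|H\|_2\le C(1+z)$.

On $W_i$ we have $|g_i''|\le Ca_i2^i|\Xi_i|$. So for $x\in W_j$, Cauchy–Schwarz and $n\mu^2\le1$ give

$$\Big|F_j'(x)-\sum_{i<j}g_i'(X_i)\Big|\le C\sum_{i<j}a_i|\Xi_i|(2^{i-j}+\mu)\le CH.$$

Doob's inequality now yields $\|S\|_2\le C(1+z)$.

The evader's speed limit gives

$$|Z_{j+1}-Z_j^+|\le\frac{20\mu2^{-j}}{\sigma_{j+1}}\Big(1+\sup_{W_{j+1}}|F'_{j+1}|\Big)\le40\theta^2(1+S). \tag{8}$$

The first inequality shows, by induction on $j$, that $z$ is finite. The second gives

$$\|Z_{j+1}\|_2\le z/2+1+C\theta^2(1+z).$$

As $|Z_0|\le2$, we conclude that $z\le C$ for small $\theta$. By (8) and Cauchy–Schwarz, the variable $D=\sum_{j<n}|Z_{j+1}^2-(Z_j^+)^2|$ satisfies $\mathbb E_QD\le Cn\theta^2\le C$.

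*Conclusion.* None of these constants depends on $K$. By Markov's inequality we can choose an absolute $K$ such that the event

$$E=\{H,\ S,\ |Z_n|,\ D\le K\}$$

has $Q(E)\ge1/2$.

On $E$, induction on $j$ gives $\tilde F_j=F_j$ on $W_j$. The range at time $t_*$ is therefore at most

$$K\sigma_n+20\mu2^{-n}(1+K)\le C\sigma_n=:d .$$

Also on $E$, we have $\mathcal L\le\sigma_n^{-1}e^{(Z_0^2+D)/2}\le C/\sigma_n$. Hence $P(E)\ge c\sigma_n\ge cd$. Finally, $d\le C2^{-n}\le\exp(-c\nu^{-2/3})$ for small $\nu$. ∎

**Proposition 5.** There is an absolute $\nu_0>0$ such that $1+C\nu^{2/3}$ is attainable at every speed $\nu\le\nu_0$. △

*Proof.* Take $d$ and the plan of Lemma 5 for speed $10\nu$, and call it the *base plan*. Put $T=20T_0$. We construct closed plans $\Pi_k$, of duration at most $T$, that come within $(d/T)^k$ of any $\nu$-evader starting in the unit disc with probability at least $(cd)^k$. The plan $\Pi_0$ stands still.

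To form $\Pi_{k+1}$, cut the base plan into steps of duration $d$. After each step insert an independent detour of duration $9d$:

1. Go to a uniform point of the disc of radius $4d$ about the current position, taking time $4d$.
2. Run $\Pi_k$ scaled by $d/T$, taking time $d$.
3. Return, taking time $4d$.

The total duration is at most $10(T_0+d)\le T$.

On the base clock, $\bar{\mathbf x}(t)=\mathbf x_A(10(t-d)_+)$ is a $10\nu$-evader, with the detours regarded as part of its own randomness. With probability at least $cd$ it comes within $d$ of the base path. At the end of the first step in which this happens, the real evader is within $2d+11\nu d\le3d$ of the defender.

The next detour is independent of this event. With probability $(8T)^{-2}$, its destination is within $d/(2T)$ of the evader's current position. During the outward trip the evader moves at most $4\nu d\le d/(2T)$, if $\nu_0$ is small. The guarantee of $\Pi_k$ then applies, which completes the induction.

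For a given $\varepsilon$, take the least $k$ with $(d/T)^k\le\varepsilon$. This attains the exponent

$$\frac{\log(cd)}{\log(d/T)}\le1+\frac C{\log(1/d)}\le1+C\nu^{2/3}. \qquad∎$$

## V. Analysis of the Game

We now return to the sequence of arrivals and assume (1).

### A. Guarantee for the Intruders

**Lemma 6.** For every $\beta<b(\nu)$ and all small $\rho_D$, $J_+\le C_*\rho_D^\beta$. △

*Proof.* Let $\rho=\min\{\rho_A,\rho_E/2\}$ and $\zeta=2^{-m}$, with an integer $m\ge2$ fixed below. After first sensing the defender, an intruder alternates between two modes. If it is ever detected, it flies straight to the target.

*Dash.* This mode starts at a point $\mathbf x_0$ with $\rho\le r\le\rho_A$, so $\|\mathbf x_0\|\le R$. For time $\rho/4$ the intruder uses a constant velocity drawn uniformly from the disc of radius $\nu$. It then uses the velocity $-\nu\mathbf x_0/\|\mathbf x_0\|$ until it breaches or $r=\zeta\rho$. The tracker reports the position that the intruder would have if the random velocity were zero.

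*Evasion.* This mode starts at $r=\zeta\rho$. The intruder doubles the range $m$ times, using rescaled evaders from the definition of $U_\nu$, and then starts a new dash. The tracker reports the defender's position $\rho$ time units earlier, or at the start of the mode if that is more recent. The error is at most $2\rho\le\rho_E$. Since $r\le\rho_A$, the intruder can observe the defender throughout.

Condition on the defender's randomness and on the history at the start of a mode. Until the mode ends or a detection occurs, the defender's observations do not depend on the intruder's new random choices. The defender therefore follows a fixed path.

In a dash, $r>\zeta\rho$ during the initial step. That step gives the intruder an offset uniformly distributed in a disc of radius $\nu\rho/4<r_T$. The remaining flight takes at most $R/\nu$. Relative to the reported position, the defender traces a fixed curve of length at most $2R/\nu$. The dash fails only if the offset lies within $\zeta\rho$ of that curve, which has probability at most

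$$\frac{4\zeta\rho R/\nu+\pi\zeta^2\rho^2}{\pi(\nu\rho/4)^2}.$$

Choose $m$ so that this is at most $1/2$.

The expected number of evasions is then at most one. Each ends almost surely and, by Lemma 2, leads to detection with probability at most $C_*\rho_D^\beta$. Thus every encounter ends almost surely, and its conditional capture probability is at most $C_*\rho_D^\beta$. ∎

### B. Guarantee for the Defender

**Lemma 7.** If $\beta$ is attainable at speed $\nu$, then $J_-\ge c_*\rho_D^\beta$ for all small $\rho_D$. The strategy makes no use of the tracker. △

*Proof.* By (1), there is $r_0>0$ with

$$r_T<r_0+\frac{\rho_A}{1+\nu}<r_0+\frac{\rho_A}{1-\nu}<R-\rho_A .$$

Put $\mathbf y_0=r_0\hat{\mathbf u}(0)$ and $\mathbf x_0=(r_0+\rho_A)\hat{\mathbf u}(0)$. The disc $\mathcal A$ of Lemma 1 lies in the open annulus $r_T<\|\mathbf x\|<R-\rho_A$.

Suppose the defender is at $\mathbf y_0$ when an intruder appears. It waits for time $(R-r_0-\rho_A)/\nu$, during which the intruder must fly radially. For any fixed $\eta>0$, the intruder is then within $\eta$ of $\mathbf x_0$ with positive probability.

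The defender now guesses the intruder's motion, a standard device in randomized pursuit (see, e.g., [10]). It starts a phantom at $\mathbf x_0$. The phantom rests for time $\eta$ and then receives a new uniform velocity from the disc of radius $\nu$ every $\eta$ time units. The defender catches the phantom using Lemma 1.

Given the past, each draw is within $\eta$ of the intruder's mean velocity over the previous step with probability at least $c_*$. The number of draws does not depend on $\rho_D$. So with probability at least $c_*$, the intruder stays within $\eta'$ of the phantom until the phantom is caught, where $\eta'\to0$ as $\eta\to0$.

The defender then runs the plan of Definition 1, scaled by $\eta'$, with $\varepsilon=\rho_D/\eta'$. On detection it switches to pure pursuit, which keeps $r\le\rho_D$ and captures within time $\rho_D/(1-\nu)$. Fix $\eta$ small enough that the defender always obeys (1) and that, after correct guesses, the intruder cannot reach the target during these stages. The attempt succeeds with conditional probability at least $c_*\rho_D^\beta$.

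After each attempt the defender returns to $\mathbf y_0$ and waits for the next arrival. An attempt and the return take bounded time, and every encounter lasts at least $\rho_A/2$. The number of arrivals between successive attempts is therefore bounded independently of $\rho_D$. An encounter that never ends only increases the defender's score. The bound on $J_-$ follows. ∎

### C. Percentage of Capture

**Theorem 1 (Capture exponent).** Fix $\nu\in(0,1)$, $\rho_E\in(0,\infty]$ and the other parameters of Section II, and assume (1). As $\rho_D\to0$,

$$\rho_D^{\,b(\nu+)+o(1)}\le J_-\le J_+\le\rho_D^{\,b(\nu)-o(1)} .$$

In particular, for every $\nu$ outside a countable set that does not depend on the other parameters, both $J_-$ and $J_+$ equal $\rho_D^{\,b(\nu)+o(1)}$. △

**Theorem 2 (Dependence on speed).** There are absolute constants $c,C>0$ such that, for every $\nu\in(0,1)$,

$$\max\Big\{\frac{1+\nu}{1-\nu},\ 1+c\nu^{2/3}\Big\}\le b(\nu)\le b(\nu+)\le\frac{1+\nu}{1-\nu}+C\nu^{2/3}.$$

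Hence both $b(\nu)$ and $b(\nu+)$ equal $\frac2{1-\nu}+O(1)$ uniformly on $(0,1)$, and both equal $1+\Theta(\nu^{2/3})$ as $\nu\to0$. △

*Proof of Theorem 2.* The lower bound is Propositions 1 and 2.

The exponent $\kappa+C\nu^{2/3}$ is attainable for $\nu\le\nu_0$ by Proposition 5, and for $\nu\ge\nu_1$ by Proposition 4. For intermediate speeds, use the plan for speed $\nu_1$ and enlarge $C$.

Apply Lemmas 6 and 7 in any geometry satisfying (1). Together they show that $b(\nu)$ is at most every exponent attainable at speed $\nu$. Thus $b(\nu)\le\kappa+C\nu^{2/3}$. The right side is continuous, so it also bounds $b(\nu+)$. ∎

*Proof of Theorem 1.* The exponents are finite by Theorem 2. The upper bound is Lemma 6. The lower bound follows from Proposition 3 and Lemma 7. A monotone function has at most countably many discontinuities. ∎

**Remark 1.** The parameters simulated in [1] are $r_T=5$, $\rho_A=1$, $\rho_T=10$ and $\nu=0.8$. They satisfy the parameter conditions in (1) and give $\kappa=9$. With any positive tracker error, no defender obeying (1) can guarantee a capture fraction above $\rho_D^{\,9-o(1)}$. △

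## VI. Conclusion

We studied sequential target defense in which the defender must complete each interception with its own short-range sensor. Under (1), any positive worst-case tracking error makes the capture fraction decay as a power of the sensing radius. Outside a countable set of speeds, the exponent exists and depends on the speed ratio alone. At all speeds it is within an absolute constant of $(1+\nu)/(1-\nu)$, and for slow intruders its excess over the classical value one has order $\nu^{2/3}$.

We have not found a closed form for $b$, and we have not proved that it is continuous. Continuity would remove the exceptional set in Theorem 1. The corresponding exponents for teams of defenders and for random tracking errors are also left open.
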